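# Convergence of the Sample Approximation of a Bilevel Stochastic Programming Problem with Quantile Criterion Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a bilevel stochastic linear program with quantile criterion and random costs in the Follower's objective function. Its sample approximation is known to converge outside an at most countable set of exceptional reliability levels. We ask whether convergence at a given level can be determined from the data. For rational data and costs uniform on a box, the optimal value and the exceptional levels are exactly computable. Nevertheless, we prove that convergence of the sample optimal values is undecidable. This is so even if the Follower's feasible set is a fixed cube, the level is 1/2, the bilinear term of the Leader's loss has rank one, and only one right-hand side parameter varies. For every rational level, a second family of problems gives undecidability for all independent identically distributed costs whose density is positive on (0, 1), including normal costs. In contrast, if the Leader's loss vector stays on one ray and the costs have a positive density on an open connected set of full probability, then the known sufficient condition for convergence is also necessary. For rational data and costs uniform on a box, this case is decidable.

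Keywords: *stochastic programming, bilevel problem, quantile criterion, sample average approximation, undecidability, counter machine*

## INTRODUCTION

In a bilevel problem the Leader acts first and the Follower responds optimally. If the Follower's costs are random at the time of the Leader's decision, then so is the Leader's loss. The quantile criterion evaluates a strategy by the loss that is guaranteed with a prescribed probability $\alpha$. Such problems are usually solved after replacing the distribution by a sample, so it matters whether this replacement is asymptotically exact.

Let us recall what is known. In [1], the linear problem with random Follower's costs was introduced. Its sample approximation was shown to converge for all but at most countably many $\alpha$, by means of a sufficient condition from [2]. A related condition for chance constraints is used in [3]. In [4], examples show that sample approximations can fail without a constraint qualification, and convergence is restored by relaxing the constraints. For the expectation criterion, bilevel problems with random Follower's costs are proved #P-hard in [5], and algorithms are given in [6].

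Undecidability results are available in learning theory. In [7], learnability of a certain class is shown to depend on the continuum hypothesis. In [8], learnability is shown to be undecidable for classes of functions constructed from Turing machines. We know of no earlier undecidability result for consistency of the sample approximation of a stochastic program.

In this article we ask what happens at the levels left out in [1]: *can one tell from the data whether the sample approximation converges?* With rational data and uniform costs, the problem is solvable exactly and has finitely many exceptional levels, so a positive answer might be expected. The answer is negative. Consequently, no algorithmically verifiable weakening of the condition of [2] can cover all convergent problems.

Several ingredients of the proof are borrowed. The simulation of machines by piecewise affine maps follows [9–11]. The description of a trajectory by a discounted occupation measure comes from Markov control theory [12], and the convex hull formulation of a disjunction comes from [13]. The new steps are to force a whole computation by linear relations between one-dimensional marginals, and to make these relations govern the convergence of a bilevel problem.

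Section 1 states the problem, and Section 2 collects auxiliary properties of the approximation. Section 3 encodes a machine by equations for measures. Section 4 proves the main theorem, and Section 5 treats other levels and distributions. Section 6 gives a decidable case containing the tax rate problem of [1].

## 1. STATEMENT OF THE PROBLEM

Let the sets of strategies of the Leader and the Follower,
$$U=\{u\in\mathbb R^n\mid A_1u\le b_1\},\qquad Y=\{y\in\mathbb R^m\mid B_2y\le b_2,\ y\ge0\},$$
be nonempty and bounded. Let $X$ be a random vector in $\mathbb R^m$ with distribution $\mathbf P$. Given $u$ and a realization $x$, the Follower chooses a point of
$$Y^*(u,x)=\operatorname*{Arg\,min}_{y\in Y}\,(A_2u+x)^\top y .$$
The Leader's total loss is
$$\Psi(u,x)=c_1^\top u+\min_{y\in Y^*(u,x)}(f+Cu)^\top y .$$
Put $S(u,\psi)=\{x\mid\Psi(u,x)\le\psi\}$. For a probability measure $\mathbf Q$ on $\mathbb R^m$, put
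$$G_{\mathbf Q}(\psi)=\max_{u\in U}\mathbf Q(S(u,\psi)).$$

Let $X_1,X_2,\dots$ be independent copies of $X$ on a space with probability $\mathbf P'$, and let $\mathbf P_N$ be the empirical distribution of $X_1,\dots,X_N$. We write $G=G_{\mathbf P}$ and $G_N=G_{\mathbf P_N}$. For $\alpha\in(0,1)$, the least $\alpha$-quantile of the loss and its sample approximation are
$$\psi^*=\min\{\psi\mid G(\psi)\ge\alpha\},\qquad \psi_N=\min\{\psi\mid G_N(\psi)\ge\alpha\}.$$
We say that *the approximation converges* if $\psi_N\to\psi^*$ almost surely (a.s.).

**Remark 1.** Let $V$ be the vertex set of $Y$. The inequality $\Psi(u,x)\le\psi$ means that some $v\in V$ is optimal for the Follower and satisfies $c_1^\top u+(f+Cu)^\top v\le\psi$. Hence $\{(u,\psi,x)\mid\Psi(u,x)\le\psi\}$ is a finite union of closed polyhedra. By Fatou's lemma, $\mathbf Q(S(u,\psi))$ is upper semicontinuous in $(u,\psi)$. Thus the extrema above are attained, and $G_{\mathbf Q}$ is nondecreasing and right continuous.

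Call $\alpha$ *exceptional* if $G(\psi)=\alpha$ for some $\psi>\psi^*$. Condition 3 of [1, Theorem 1], taken there from [2], says exactly that $\alpha$ is not exceptional.

Both outcomes occur at exceptional levels. Let $Y=[0,1]$ and $A_2=0$, let $X$ be uniform on $[-1,1]$, let the loss be $u+(1-2u)y$, and let $\alpha=1/2$. If $U=\{0\}$, then $\psi_N$ takes each of the values 0 and 1 infinitely often. If $U=[0,1]$, then $\psi_N=\psi^*=0$ for all $N$, because one of two complementary events always has frequency at least $1/2$.

## 2. PROPERTIES OF THE SAMPLE APPROXIMATION

Each $S(u,\psi)$ is a Boolean combination of a bounded number of half-spaces, so these sets form a Vapnik–Chervonenkis class. The standard bounds for such classes [14, Chs. 3, 4] give two facts. First, $G_N(\psi)\to G(\psi)$ a.s. Second, there is $\kappa>0$ such that, for every $\mathbf Q$ and the empirical distribution $\mathbf Q_N$ of a sample from $\mathbf Q$,
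$$\mathbf E\,|G_{\mathbf Q_N}(\psi)-G_{\mathbf Q}(\psi)|\le\kappa/\sqrt N. \tag{1}$$
The first fact shows that $\liminf\psi_N\ge\psi^*$ a.s., and that the approximation converges at nonexceptional levels.

Call a Borel probability measure $\mu$ on $U$ a *$\psi$-cover* if
$$\mu\{u\mid x\in S(u,\psi)\}\ge\alpha\quad\text{for $\mathbf P$-almost all }x. \tag{2}$$
If $G(\psi)\le\alpha$, then by Fubini's theorem every $\psi$-cover satisfies
$$\mu\{u\mid x\in S(u,\psi)\}=\alpha\ \ \mathbf P\text{-a.e.},\qquad \mathbf P(S(u,\psi))=\alpha\ \ \mu\text{-a.e.} \tag{3}$$

The next assertion is only a tool. It combines the minimax theorem with a classical change of measure, and we claim no novelty for it.

**Proposition 1.**

(a) *If a $\psi$-cover exists, then a.s. $\psi_N\le\psi$ for all $N$.*

(b) *If none exists, then $G_{\mathbf Q}(\psi)<\alpha$ for some probability measure $\mathbf Q$ with bounded density with respect to $\mathbf P$.*

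(c) *If such a $\mathbf Q$ exists and $G(\psi')\le\alpha$ for some $\psi'>\psi$, then there is $\bar\psi>\psi$ such that $\liminf\mathbf P'\{\psi_N>\bar\psi\}>0$ and a.s. $\psi_N>\bar\psi$ infinitely often.*

*Proof.* (a) Averaging (2) over the sample gives $\int\mathbf P_N(S(u,\psi))\,d\mu\ge\alpha$. Hence $G_N(\psi)\ge\alpha$.

(b) Let $\mu$ range over the weakly compact convex set of probability measures on $U$. Let $\mathbf Q$ range over the convex set of probability measures with bounded density with respect to $\mathbf P$. The function $\int\mathbf Q(S(u,\psi))\,d\mu$ is affine in each argument and upper semicontinuous in $\mu$. By the Kneser–Fan minimax theorem [15],
$$\inf_{\mathbf Q}G_{\mathbf Q}(\psi)=\max_\mu\,\inf_{\mathbf Q}\int\mathbf Q(S(u,\psi))\,d\mu .$$
For each $\mu$, conditioning $\mathbf P$ on the set where (2) fails makes the integral less than $\alpha$. Since the maximum is attained, it is less than $\alpha$.

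(c) By right continuity, $G_{\mathbf Q}(\bar\psi)\le\alpha-\delta$ for some $\bar\psi\in(\psi,\psi']$ and $\delta>0$. Put $t=2\kappa/\delta$. For $N\ge t^2$, consider
$$\mathbf Q^{(N)}=(1-t/\sqrt N)\,\mathbf P+(t/\sqrt N)\,\mathbf Q .$$
Then $G_{\mathbf Q^{(N)}}(\bar\psi)\le\alpha-2\kappa/\sqrt N$. By (1) and Markov's inequality, the event $\{\psi_N>\bar\psi\}=\{G_N(\bar\psi)<\alpha\}$ has probability at least $1/2$ when the sample is drawn from $\mathbf Q^{(N)}$.

The likelihood ratio of the sample has second moment $(1+t^2\chi/N)^N\le e^{t^2\chi}$, where $\chi=\int(d\mathbf Q/d\mathbf P-1)^2d\mathbf P$. The Cauchy–Schwarz inequality yields
$$\mathbf P'\{\psi_N>\bar\psi\}\ge\tfrac14e^{-t^2\chi}.$$
Therefore these events occur infinitely often with positive probability. Their occurring infinitely often is unaffected by finite permutations of the sample, so this probability is 1 by the Hewitt–Savage law [16]. □

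Thus, at an exceptional level, the approximation converges if a $\psi^*$-cover exists. Otherwise it does not converge even in probability.

**Proposition 2.** *Let the data and $\alpha$ be rational, and let $X$ be uniform on a rational box. Then $\psi^*$ is an algebraic number, the exceptional levels form a finite set of algebraic numbers, and all these numbers are computable from the data. The set of such problems for which the approximation does not converge is recursively enumerable.*

*Proof.* Consider the functions that are polynomial, with rational coefficients, on each of finitely many cells defined by strict or nonstrict rational linear inequalities. This class is effectively closed under integration of one variable over a rational interval: subdivide the space of the other variables according to the order of the breakpoints, and take antiderivatives.

By Remark 1, the function $(u,\psi)\mapsto\mathbf P(S(u,\psi))$ belongs to this class. Tarski's quantifier elimination [17] then gives a semialgebraic description of $G$ over the rationals. The exceptional levels are the values in $(0,1)$ that $G$ takes on its finitely many intervals of constancy. This proves the first assertion.

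The same argument applies to $G_{\mathbf Q}$ when $\mathbf Q$ has a rational step density on a rational grid in the box. Such densities are dense in $L^1$ among probability densities. By Proposition 1, convergence fails if and only if $\alpha$ is exceptional and $G_{\mathbf Q}(\psi^*)<\alpha$ for one of these measures. They can be tested one after another. □

## 3. AN AUXILIARY SYSTEM OF EQUATIONS FOR MEASURES

A two-counter machine has states $0,\dots,\bar q$ and two nonnegative integer counters. A step depends on the state and on which counters are zero. It selects the next state and changes each counter by at most one. By Minsky's theorem [9, Ch. 14], we can fix a machine for which
$$H=\{p\ge0\mid\text{the machine halts when started in state 0 with counters }(p,0)\}$$
is a complete recursively enumerable set. In particular, $H$ is undecidable.

Encode the state $q$ and the counters $c,c'$ by $v=(q/\bar q,\,2^{-c},\,2^{-c'})$. For each nonhalting state $q$, take the four boxes $\{q/\bar q\}\times I\times I'$, where each of $I,I'$ is $\{1\}$ or $[0,1/2]$. These boxes are pairwise disjoint. On each of them, a step is a rational affine map into $[0,1]^3$: it replaces the first coordinate and multiplies the others by $1/2$, 1, or 2.

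Denote the resulting partial map by $T$. Put $\rho=2^{-p}$ and $v^0=(0,\rho,1)$. All iterates $v^k=T^kv^0$ are defined if and only if $p\notin H$.

We attach a time stamp $\tau\in[0,1/2]$ to every coordinate by setting
$$z(\tau,v)=\tau\,(1,\,1+v_1,\,1+v_2,\,1+v_3)\in[0,1]^4 .$$
Put $\tau_k=4^{-k}/2$ and $z^k=z(\tau_k,v^k)$.

Write a point of $[0,1]^{13}$ as $a=(a_0,a^1,a^2,a^3)$, with three blocks of four coordinates. We define finitely many *pieces* $j=1,\dots,r$. Each has a sign $\varepsilon_j$, a set $J_j\subseteq\{0,\dots,12\}$ of active coordinates, and a polytope $E_j\subset[0,1]^{13}$ on which the inactive coordinates vanish.

| Piece | $\varepsilon_j$ | $J_j$ | $E_j$ |
|---|---|---|---|
| step, one for each box $D$ | $+1$ | all coordinates | $a_0=0$, $a^1=a^2=z(\tau,v)$, $a^3=z(\tau/4,Tv)$, where $0\le\tau\le1/2$, $v\in D$ |
| transfer, $b=1,2$ | $-1$ | blocks $b$ and 3 | $a^b=a^3\in[0,1]^4$ |
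| start, $b=1,2$ | $-1$ | block $b$ | $a^b=z^0$ |
| marker | $-1$ | $\{0\}$ | $a=0$ |

The set $E_j$ of a step piece is the convex hull of the origin and an affine image of $D$, so it is a rational polytope. Only the start pieces depend on $\rho$. They do so affinely, and we use the same formula for all $\rho\in[0,1]$.

For a finite nonnegative Borel measure $\mu_j$ on $E_j$, let $\mu_j^{(i)}$ be its image under $a\mapsto a_i$. Consider the system
$$\sum_{j:\,i\in J_j}\varepsilon_j\,\mu_j^{(i)}=0,\qquad i=0,\dots,12. \tag{4}$$

**Proposition 3.** *System (4) has a nonzero solution if and only if $p\notin H$.*

*Proof.* Let $p\notin H$. For each $k\ge0$, put mass $2^{-k-1}$ at the point $(0,z^k,z^k,z^{k+1})$ of the step piece whose box contains $v^k$. Put mass $2^{-k-2}$ at the point $a^b=a^3=z^{k+1}$ of each transfer piece. Give mass $1/2$ to each start piece and mass 1 to the marker.

In blocks 1 and 2, the positive and the negative parts of (4) are both marginals of $\sum_k2^{-k-1}\delta_{z^k}$. In block 3 both are marginals of $\sum_k2^{-k-1}\delta_{z^{k+1}}$. For $i=0$ both equal $\delta_0$. Hence (4) holds.

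Conversely, take a nonzero solution, and let $\nu$ be the sum of the measures of the step pieces. All other signs are negative, so $\nu\ne0$. Normalize $\nu$ to be a probability measure, and regard $z=a^1=a^2$ and $z'=a^3$ as random vectors under $\nu$.

Add the equations for the $l$th coordinates of blocks 1 and 2, and subtract the equation for the $l$th coordinate of block 3. The transfer pieces cancel, and we obtain
$$2\operatorname{Law}(z_l)=\operatorname{Law}(z'_l)+\delta_{z^0_l},\qquad l=0,1,2,3. \tag{5}$$
The coefficient of the last term is 1 by comparison of total masses.

Since $z_0=\tau$ and $z_0'=\tau/4$, equation (5) with $l=0$ gives $\nu\{\tau=\tau_0\}=1/2$ and $2\nu\{\tau=\tau_{k+1}\}=\nu\{\tau=\tau_k\}$. Hence $\nu\{\tau=\tau_k\}=2^{-k-1}$, and these events exhaust $\nu$.

Now $z_l\in[\tau,2\tau]$ and $z_l'\in[\tau/4,\tau/2]$, while the intervals $[\tau_k,2\tau_k]$ are disjoint. Restrict (5) to $[\tau_k,2\tau_k]$. For $k=0$, we find that the law of $z_l$ given $\tau=\tau_0$ is $\delta_{z_l^0}$. For $k\ge1$, the law of $z_l$ given $\tau=\tau_k$ equals the law of $z_l'$ given $\tau=\tau_{k-1}$.

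We claim that $v^k$ is defined and that $z=z^k$ a.s. on $\{\tau=\tau_k\}$. This holds for $k=0$. Suppose that it holds for $k$. The event has positive probability, and $z(\tau_k,v)$ determines $v$, so $v^k$ belongs to one of the boxes. Thus $v^{k+1}$ is defined, and $z'=z^{k+1}$ a.s. on this event. Given $\tau=\tau_{k+1}$, every coordinate of $z$ therefore a.s. equals the corresponding coordinate of $z^{k+1}$. The claim follows by induction, and $p\notin H$. □

Both of our constructions use the following conventions.

*The Leader's strategies.* Suppose that we are given $R$ *types* $h$, each attached to a piece $j(h)$. A strategy is a triple $u=(\lambda,a,\rho)\in\mathbb R^R\times\mathbb R^{13}\times\mathbb R$. With $e_h$ denoting the unit vectors, put
$$\widehat U=\operatorname{conv}\{(e_h,a,\rho)\mid h\text{ is a type},\ 0\le\rho\le1,\ a\in E_{j(h)}(\rho)\},\qquad U_p=\widehat U\cap\{\rho=2^{-p}\}. \tag{6}$$
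The rational polytope $\widehat U$ does not depend on $p$. The vector $\lambda$ is a probability vector, so every affine function of $u$ can be written as a linear one.

Call $u$ *pure of type $h$* if $\lambda=e_h$. Since $e_h$ is a vertex of the simplex, the pure strategies of type $h$ in $U_p$ are exactly those with $a\in E_{j(h)}$.

*The Follower's switches.* A *switch with threshold* $\beta(u)$, where $\beta$ is affine, is a Follower's variable in $[0,1]$ that enters no other constraint and has cost $x-\beta(u)$. Here $x$ is its own component of $X$. The switch equals 1 if $x<\beta(u)$ and 0 if $x>\beta(u)$. For each $u$, ties will have probability zero. By Fubini's theorem they do not affect (2), and we disregard them.

Finally, put $\omega(a_i)=(1+a_i)/3\in[1/3,2/3]$.

## 4. UNDECIDABILITY OF CONVERGENCE

**Theorem 1.** *There are fixed dimensions $n,m$, a rational polytope $\widehat U\subset\mathbb R^n$, and rational $A_2,c_1,f,C$ with $\operatorname{rank}C=1$ having the following property. Let $Y=[0,1]^m$, let $X$ be uniform on $[0,1]^m$, let $\alpha=1/2$, and let $U=\widehat U\cap\{u_n=2^{-p}\}$. Then $\psi^*=0$ for every integer $p\ge0$, and:*

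(a) *if $p\notin H$, then a.s. $\psi_N\le0$ for all $N$ and $\psi_N\to0$;*

(b) *if $p\in H$, then a.s. $\psi_N>1/2$ infinitely often, and $\liminf\mathbf P'\{\psi_N>1/2\}>0$.*

*Proof. Step 1: construction.* The types are the pairs $h=(j,\theta)$ with $\theta\in\mathbb Z+\frac12$ and $|\theta|<|J_j|$. Define $U=U_p$ by (6). The Follower has the following switches:

- for each $i=0,\dots,12$, a pair $y_i,y_i'$ with the common threshold $\omega(a_i)-\sum_{h:\,i\notin J_{j(h)}}\lambda_h$;
- for each sign $\varepsilon=\pm1$, a switch $t_\varepsilon$ with threshold $\frac12-\sum_{h:\,\varepsilon_{j(h)}\ne\varepsilon}\lambda_h$;
- for each type $h$, a switch $g_h$ with threshold $\Gamma(1-\lambda_h)$, where $\Gamma$ is chosen below.

Denote the components of $x$ that belong to $y_i,y_i'$ by $x_i,x_i'$. Put $Z=\sum_i(y_i-y_i')$. For $h=(j,\theta)$, put
$$\sigma_h=\frac{26\,\varepsilon_j}{13-\theta},\qquad \ell_h=\sigma_hZ+(26\sigma_h-52)\,t_{+1}-(26\sigma_h+52)\,t_{-1}+|\sigma_h|\left(\tfrac12-\theta\right).$$
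We have $|\sigma_h|>1$ and $26|\sigma_h|-52=2\theta|\sigma_h|$. Therefore, whenever $t_{-\varepsilon_j}=0$,
$$\ell_h=|\sigma_h|\,\xi_h,\qquad\text{where }\ \xi_h=\varepsilon_jZ+\theta\,(2t_{\varepsilon_j}-1)+\tfrac12\in\mathbb Z. \tag{7}$$

Let $B\ge1$ be an integer bounding all $|\ell_h|$ on the cube, and put $\Gamma=8B$. The Leader's loss is
$$\Psi=\sum_h\lambda_h\ell_h+(B+1)\Big(\sum_hg_h-R+1\Big).$$
It has the required form. The coefficients of the Follower's variables depend on $u$ only through the scalar $\sum_h\lambda_h\sigma_h$, so $\operatorname{rank}C=1$.

*Step 2: the function $G$.* If all $\lambda_h\le1-1/\Gamma$, then all $g_h=1$, and $\Psi\ge1$.

Otherwise $s=1-\lambda_h<1/\Gamma$ for some $h=(j,\theta)$. Then $g_{h'}=1$ for all $h'\ne h$, and $t_{-\varepsilon_j}=0$. If $g_h=1$, then again $\Psi\ge1$. If $g_h=0$, then $|\Psi-\ell_h|\le2Bs<1/4$. By (7),
$$S(u,3/4)\subseteq\{g_h=0\}\cap\{\xi_h\le0\}.$$
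The three variables $g_h$, $Z$, $t_{\varepsilon_j}$ are independent. Moreover, $Z$ is symmetric, so the conditional probabilities of $\{\xi_h\le0\}$ given $t_{\varepsilon_j}=0$ and given $t_{\varepsilon_j}=1$ sum to 1. The probability that $t_{\varepsilon_j}=1$ is within $s$ of $1/2$. Hence
$$\mathbf P(S(u,3/4))\le(1-\Gamma s)\left(\tfrac12+s\right),$$
which is less than $1/2$ if $s>0$.

If $u$ is pure of type $h$, then $\Psi=|\sigma_h|\xi_h$ a.s., the switch $t_{\varepsilon_j}$ is a fair coin, and
$$Z=\sum_{i\in J_j}\big(\mathbf 1\{x_i<\omega(a_i)\}-\mathbf 1\{x_i'<\omega(a_i)\}\big). \tag{8}$$
For $0\le\psi\le3/4$, the set $S(u,\psi)$ is then $\{\xi_h\le0\}$ and has probability $1/2$. The variable $Z$ takes every integer value in $[-|J_j|,|J_j|]$ with positive probability, so $\mathbf P\{\xi_h=0\}>0$.

We conclude that $G<1/2$ on $(-\infty,0)$ and $G=1/2$ on $[0,3/4]$. In particular, $\psi^*=0$.

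*Step 3: a solution of (4) gives a cover.* Let $p\notin H$, and let $(\mu_j)$ be a nonzero solution of (4). Place a copy of $\mu_j$ on the pure strategies of each type $(j,\theta)$. The total mass is $2\sum_j|J_j|\,\mu_j(E_j)$.

Fix $x$, $j$, and $a$. As $\theta$ varies, $\theta(2t_{\varepsilon_j}-1)+\frac12$ runs through the integers $1-|J_j|,\dots,|J_j|$. Thus $\xi_h\le0$ for exactly $|J_j|-\varepsilon_jZ$ values of $\theta$. The mass of the strategies with $x\in S(u,0)$ is therefore
$$\sum_j|J_j|\,\mu_j(E_j)-\sum_j\varepsilon_j\int Z\,d\mu_j . \tag{9}$$
The second sum vanishes by (4) and (8). After normalization we have a $0$-cover. Assertion (a) follows from Proposition 1(a) and the inequality $\liminf\psi_N\ge\psi^*$.

*Step 4: a cover gives a solution of (4).* Let $\mu$ be a $\frac12$-cover. By (3) and Step 2, it is concentrated on pure strategies, and
$$\int\mathbf 1\{\xi_h\le0\}\,d\mu=\tfrac12\quad\text{for almost all }x. \tag{10}$$
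Let $\mu_j$ be the sum of the parts of $\mu$ on the two types $(j,\pm\frac12)$, regarded as a measure on $E_j$.

Fix $i$. Restrict (10) to the region where all 25 components belonging to the pairs, other than $x_i$, exceed $2/3$. There $Z=\mathbf 1\{x_i<\omega(a_i)\}$ if $i\in J_j$, and $Z=0$ otherwise. Averaging $\mathbf 1\{\xi_h\le0\}$ over the coin gives $\frac12-\frac12\varepsilon_j\mathbf 1\{Z>|\theta|\}$, in which the last term vanishes unless $|\theta|=\frac12$. Consequently,
$$\sum_{j:\,i\in J_j}\varepsilon_j\,\mu_j\{a\mid\omega(a_i)>x_i\}=0$$
for almost all $x_i\in[0,1]$. By right continuity this holds for all $x_i\in[0,1)$, which gives (4).

It remains to show that the solution is nonzero. For a pure strategy of type $h=(j,\theta)$, put
$$\Delta_i(u)=\mathbf P\{\xi_h\le0\mid x_i<1/3\}-\mathbf P\{\xi_h\le0\mid x_i>2/3\}.$$
If $i\notin J_j$, then $\Delta_i(u)=0$. If $i\in J_j$, then $\Delta_i(u)$ is nonzero and has the sign $-\varepsilon_j$. Indeed, turning on $y_i$ changes $\xi_h$ by $\varepsilon_j$. This change crosses the level $\frac12$ with positive probability, because $Z-y_i$ takes every integer value in $[-|J_j|,|J_j|-1]$ and $|\theta|<|J_j|$. By (10), $\int\Delta_i\,d\mu=0$ for every $i$.

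Suppose that all $\mu_j$ are zero. The marker has only the types with $\theta=\pm\frac12$, so it carries no $\mu$-mass. The identity $\int\Delta_0\,d\mu=0$ then shows that the step pieces carry none either. All remaining pieces are negative, and the identities for $i\ge1$ force $\mu=0$, a contradiction.

By Proposition 3, there is no $\frac12$-cover when $p\in H$. Since $G(3/4)=1/2$, assertion (b) follows from Proposition 1(b), (c). □

**Corollary 1.** *Among the problems with rational data, rational $\alpha$, and $X$ uniform on a rational box, those with a convergent approximation form a complete co-recursively enumerable set. Thus convergence, whether almost sure or in probability, is undecidable. No recursively enumerable sufficient condition holds for all convergent problems.*

*Proof.* Combine Theorem 1 with Proposition 2, and note that the complement of $H$ is not recursively enumerable. □

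Divergence can also remain hidden from numerical experiments for an uncomputably long time.

**Corollary 2.** *In the problems of Theorem 1, if the machine makes at least $k_0$ steps on input $p$, then a.s. $\psi_N\le0$ for all $N<2^{k_0}$. Hence, for $p\in H$, the least $N$ with $\mathbf P'\{\psi_N>0\}>0$ is not bounded by any computable function of $p$.*

*Proof.* In the solution constructed in Proposition 3, keep only the step and transfer masses with $k<k_0$, and give the marker mass $1-2^{-k_0}$. Then (4) fails only in the eight coordinates of blocks 1 and 2, by one atom of mass $2^{-k_0-1}$ in each. So the second sum in (9) is at most $2^{2-k_0}$ in absolute value.

The total mass in Step 3 is at least 8, from the start pieces alone. Averaging over the sample gives $G_N(0)\ge\frac12-2^{-k_0-1}$. On the other hand, $G_N(0)<\frac12$ implies $G_N(0)\le\frac12-\frac1{2N}$. These inequalities are incompatible for $N<2^{k_0}$. A computable bound on $N$ would bound the halting time and so decide $H$. □

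## 5. OTHER RELIABILITY LEVELS AND DISTRIBUTIONS

Neither the median nor the bounded support is essential. In the next theorem we give up the cube, the restriction on the rank, and the fixed gap $1/2$.

**Theorem 2.** *For every rational $\alpha\in(0,1)$, there are fixed rational polytopes $\widehat U,Y$ and rational $A_2,c_1,f,C$ having the following property. Let $U=\widehat U\cap\{u_n=2^{-p}\}$. Let the components of $X$ be independent, with an arbitrary common density that is positive on $(0,1)$. Then $\psi^*=0$ for every integer $p\ge0$. If $p\notin H$, the approximation converges. If $p\in H$, it does not converge even in probability.*

*Proof. Step 1: construction.* Choose a positive integer $L$ such that
$$\alpha L\in\mathbb Z,\qquad \alpha L>13,\qquad(\alpha+13/L)^2<\alpha .$$
In particular, $\alpha L+13<L$. The types are the pairs $h=(j,l)$ with $l=1,\dots,L$, and $U=U_p$ is defined by (6).

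The Follower has 13 pairs of switches $y_i,y_i'$ with thresholds $\omega(a_i)$. In addition, for each piece $j$ the Follower chooses a doubly stochastic $L\times L$ matrix, whose entries have their own components of $X$ as costs. The optimal matrix is a.s. a unique permutation matrix. By symmetry the permutation is uniformly distributed, and it is independent of the other permutations and of the switches.

For $h=(j,l)$, let $\pi_h$ be the column assigned to row $l$ in matrix $j$. Put
$$Z_j=\sum_{i\in J_j}(y_i-y_i'),\qquad B=L+13,\qquad\eta=\frac1{2R(B+1)},$$
$$\phi(k)=\begin{cases}k-\alpha L,&k\le\alpha L+13,\\ 13+(B+1)/\eta,&k>\alpha L+13,\end{cases}\qquad \ell_h=\phi(\pi_h)+\varepsilon_jZ_j .$$
The quantity $\phi(\pi_h)$ is a linear function of the entries of row $l$. So $\Psi=\sum_h\lambda_h\ell_h$ is an admissible loss, with $f=0$ and $c_1=0$.

Each $\ell_h$ is an integer, and $\ell_h\ge-B$. If $\pi_h>\alpha L+13$, then $\ell_h\ge(B+1)/\eta$. Since $|Z_j|\le13$,
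$$\{\ell_h\le0\}=\{\pi_h\le\alpha L-\varepsilon_jZ_j\},\qquad\mathbf P\{\ell_h\le0\mid\text{switches}\}=\alpha-\varepsilon_jZ_j/L. \tag{11}$$
As $\mathbf EZ_j=0$, we get $\mathbf P\{\ell_h\le0\}=\alpha$. Also $\mathbf P\{\ell_h=0\}=1/L$.

*Step 2: the function $G$.* Let $\lambda_h$ and $\lambda_{h'}$, $h\ne h'$, be the largest and the second largest components of $\lambda$.

Suppose that $\lambda_{h'}\ge\eta$. Then $\Psi\ge1$ whenever $\pi_h$ or $\pi_{h'}$ exceeds $\alpha L+13$. The variables $\pi_h,\pi_{h'}$ are either independent or drawn without replacement. Hence
$$\mathbf P(S(u,1/2))\le(\alpha+13/L)^2<\alpha .$$

Suppose that $\lambda_{h'}<\eta$. Then $s=1-\lambda_h<R\eta$, and $\ell_h\ge1$ implies $\Psi\ge1-s(B+1)>1/2$. Thus $S(u,1/2)\subseteq\{\ell_h\le0\}$. If moreover $\lambda_{h'}>0$, then on the event $\{\ell_h=0,\ \pi_{h'}=L\}$, which has positive probability,
$$\Psi\ge\lambda_{h'}\big((B+1)/\eta-RB\big)>0 .$$
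In this case $\mathbf P(S(u,0))<\alpha$.

For pure strategies, $\Psi=\ell_h$. It follows that $\psi^*=0$, that $G=\alpha$ on $[0,1/2]$, and that $\mathbf P(S(u,0))=\alpha$ only for pure $u$.

*Step 3: covers.* Given a nonzero solution of (4), place a copy of $\mu_j$ on each type $(j,l)$. By (11), for fixed $x$, $j$, and $a$, exactly $\alpha L-\varepsilon_jZ_j$ values of $l$ satisfy $\ell_h\le0$. By (4), $\sum_j\varepsilon_j\int Z_j\,d\mu_j=0$. Hence normalization gives a $0$-cover.

Conversely, by (3), a $0$-cover is concentrated on pure strategies. Let $\mu_j$ be the sum of its parts on the types $(j,l)$. These measures are not all zero. Take the conditional expectation of the first identity in (3) given $x_i$, and use (11). We find that the function
$$x_i\mapsto\sum_{j:\,i\in J_j}\varepsilon_j\,\mu_j\{a\mid\omega(a_i)>x_i\}$$
is constant almost everywhere on $(0,1)$. It is right continuous and vanishes for $x_i\ge2/3$. So it vanishes on $(0,1)$, and (4) holds.

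The theorem now follows from Propositions 1 and 3. □

## 6. A DECIDABLE CASE AND THE TAX RATE PROBLEM

In both constructions, the Leader can change the signs of the coefficients of the loss. We now show that if the Leader can only rescale them, then the condition of [1, 2] is exact.

**Theorem 3.** *Let $X$ have a density that is positive on an open connected set $\Omega$ and zero outside it. Let $f+Cu=\gamma(u)d$ on $U$, where $d$ is a fixed vector and $\gamma(u)\ge0$. Then the approximation converges, almost surely or in probability, if and only if $\alpha$ is not exceptional.*

*Proof.* By Proposition 1, it suffices to show that there is no $\psi^*$-cover at an exceptional level. Suppose that $\mu$ is one. By (3), for $\mu$-almost every $u$ the set $S=S(u,\psi^*)$ has probability $\alpha\in(0,1)$. Fix such a $u$.

The set $W=\{v\in V\mid c_1^\top u+\gamma(u)d^\top v\le\psi^*\}$ and its complement in $V$ are nonempty. Hence $\gamma(u)>0$ and
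$$\delta=\min_{v\in V\setminus W}d^\top v-\max_{v\in W}d^\top v>0 .$$
The continuous function
$$\Lambda(x)=\min_{v\in W}(A_2u+x)^\top v-\min_{v\in V\setminus W}(A_2u+x)^\top v$$
satisfies $S=\{\Lambda\le0\}$ and $\Lambda(x+sd)\le\Lambda(x)-\delta s$ for $s\ge0$. Thus $S+sd\subseteq S$, and for every ball $O$ and every $s>0$,
$$\operatorname{vol}(S\cap O)-\operatorname{vol}\big(S\cap(O-sd)\big)\ge0. \tag{12}$$

Since $0<\mathbf P(S)<1$ and $\Omega$ is connected, $\Lambda$ has a zero $x^\circ\in\Omega$. For small rational $s>0$, the points $x^\circ\pm sd/2$ lie in $\Omega$, and
$$\Lambda(x^\circ+sd/2)<0<\Lambda(x^\circ-sd/2).$$
So (12) is strict for some ball $O$ with rational center and radius such that $O$ and $O-sd$ lie in $\Omega$.

There are only countably many such pairs $(O,s)$. Therefore, for one of them, the integral of the left-hand side of (12) with respect to $\mu$ is positive. But the first identity in (3) holds Lebesgue almost everywhere on $\Omega$, so this integral equals $\alpha\operatorname{vol}O-\alpha\operatorname{vol}O=0$. This is a contradiction. □

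**Corollary 3.** *For rational data, rational $\alpha$, and $X$ uniform on a rational box, convergence is decidable whenever $f+Cu$ stays on one ray from the origin. In particular, it is decidable when $C=0$, so the rank in Theorem 1 is the least possible.*

*Proof.* Apply Theorem 3 and Proposition 2. □

In the tax rate problem of [1, Section 4], the Follower minimizes $(x-c+uc)^\top y$, and the Leader's loss is $-uc^\top y$ with $u\in[0,1]$. Replacing $X$ by $X-c$ brings it to the form of Section 1, with $d=-c$ and $\gamma(u)=u$. Hence, for rational data and the independent uniform costs used in [1], the levels at which convergence fails form a finite, possibly empty, set that can be computed exactly.

## CONCLUSION

For the bilevel quantile problem with rational data and costs uniform on a box, the optimal value is computable, but convergence of the sample optimal values to it is undecidable. Undecidability holds in fixed dimension, and it extends to every rational reliability level and to normal costs. For uniform costs it disappears when the Leader's loss vector stays on one ray.

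The dimensions in Theorems 1 and 2 are large, and we have not tried to reduce them. It remains open how few variables of the Leader or the Follower suffice for undecidability, and for which levels other than $1/2$ a bilinear term of rank one is enough.

## REFERENCES

1. S. V. Ivanov, "A Bilevel Stochastic Programming Problem with Random Parameters in the Follower's Objective Function," J. Appl. Ind. Math. **12** (4), 658–667 (2018).
2. S. V. Ivanov and A. I. Kibzun, "On the Convergence of Sample Approximations for Stochastic Programming Problems with Probabilistic Criteria," Autom. Remote Control **79** (2), 216–228 (2018).
3. B. K. Pagnoncelli, S. Ahmed, and A. Shapiro, "Sample Average Approximation Method for Chance Constrained Programming: Theory and Applications," J. Optim. Theory Appl. **142**, 399–416 (2009).
4. T. Lew, R. Bonalli, and M. Pavone, "Sample Average Approximation for Stochastic Programming with Equality Constraints," arXiv:2206.09963.
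5. C. Buchheim, D. Henke, and J. Irmai, "The Stochastic Bilevel Continuous Knapsack Problem with Uncertain Follower's Objective," J. Optim. Theory Appl. **194**, 521–542 (2022).
6. G. Muñoz, D. Salas, and A. Svensson, "Exploiting the Polyhedral Geometry of Stochastic Linear Bilevel Programming," arXiv:2211.02268.
7. S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff, "Learnability Can Be Undecidable," Nat. Mach. Intell. **1**, 44–48 (2019).
8. M. C. Caro, "From Undecidability of Non-Triviality and Finiteness to Undecidability of Learnability," Int. J. Approx. Reason. **163**, 109057 (2023).
9. M. L. Minsky, *Computation: Finite and Infinite Machines* (Prentice-Hall, Englewood Cliffs, 1967).
10. P. Koiran, M. Cosnard, and M. Garzon, "Computability with Low-Dimensional Dynamical Systems," Theor. Comput. Sci. **132**, 113–128 (1994).
11. V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, and J. N. Tsitsiklis, "Deciding Stability and Mortality of Piecewise Affine Dynamical Systems," Theor. Comput. Sci. **255**, 687–696 (2001).
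12. O. Hernández-Lerma and J. B. Lasserre, *Discrete-Time Markov Control Processes* (Springer, New York, 1996).
13. E. Balas, "Disjunctive Programming: Properties of the Convex Hull of Feasible Points," Discrete Appl. Math. **89**, 3–44 (1998).
14. L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation* (Springer, New York, 2001).
15. K. Fan, "Minimax Theorems," Proc. Nat. Acad. Sci. USA **39**, 42–47 (1953).
16. E. Hewitt and L. J. Savage, "Symmetric Measures on Cartesian Products," Trans. Amer. Math. Soc. **80**, 470–501 (1955).
17. A. Tarski, *A Decision Method for Elementary Algebra and Geometry* (Univ. of California Press, Berkeley, 1951).
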